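# The Critical Load for Size-Independent Deadlines in Geometric Ad Hoc Networks with Elastic and Inelastic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much of the capacity region of a wireless network remains usable when packet deadlines may not grow with the network. We use the frame model of Jaramillo and Srikant, with reliable single-hop links and loss tolerances bounded away from zero. Arrivals are independent across links, with variance at most a constant times the mean. For unit disk interference graphs of arbitrary density, the worst-case answer is one half. At any fixed load below 1/2, a deadline independent of the number of links $n$ always suffices. At any fixed load strictly between 1/2 and 1, the worst-case deadline is $\Theta(n)$. The threshold is 3/4 for unit squares and at least 1/2 for every planar norm. These values follow from an exact formula for hereditary graph classes that can be cut at random into pieces of bounded independence number. The same threshold governs the optimal mean delay of traffic without deadlines.

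## I. Introduction

Best-effort traffic can wait until a good set of links is ready to transmit together. Real-time traffic must be served with whatever other packets happen to be present. For best-effort traffic, the supportable rates form the independent set polytope of the interference graph [3]. In a fixed network, real-time traffic approaches the same region as its deadline grows. Deadlines, however, are set by applications and do not grow when links are added. We therefore ask which loads can be carried with one deadline for networks of every size.

Jaramillo and Srikant [1] extended the frame model of [2] to general interference graphs and mixed traffic, under the standing assumption that the inelastic requirements are feasible. Later work [4], [5] compares simpler policies with the best real-time policy, whereas we compare the best real-time policy with the deadline-free region. The closest results concern mean delay. Neely [6] obtains size-independent delay from maximal scheduling, in a region that covers all loads below 1/5 in unit disk graphs. The best constant we can extract from earlier methods is 1/3, using the left-to-right coloring sweep [7]. The coloring factor 3 was recently reduced to 2.05 [8], but that result compares a graph with its own fractional chromatic number and does not compare random arrivals with their mean. Size-independent delay near capacity is obtained in [9] for tori by mean-field analysis, and observed in simulations of random geometric networks. The lower bounds of [10] are computational and concern general networks. To our knowledge, the threshold studied here has not been identified before.

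Under the traffic assumptions of Section II, we make three contributions.

1. For every hereditary, decomposable class of interference graphs, we determine a critical load. The worst-case deadline is $O(1)$ below it and $\Theta(n)$ between it and full load. The critical load is the reciprocal of a supremum of fractional dichromatic numbers.
2. We evaluate it by a turning-number argument. It is 1 on a line, 3/4 for unit squares and 1/2 for unit disks. It is at least 1/2 for every norm on the plane.
3. For the same classes, we show that this load also separates bounded from linear mean delay when no packet may be dropped.

## II. Network Model

The links are the vertices of an interference graph $G$, and the links active in a slot must form an independent set. An active link delivers one packet, which is the case $c_l=1$ of [1]. We write $\Lambda(G)$ for the convex hull of the indicator vectors of independent sets.

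A frame consists of $T$ slots. At its start, link $l$ receives $a_l$ inelastic packets, which expire at its end. The $a_l$ are independent across links and frames, and satisfy
$$E[a_l]=\lambda_l,\qquad \operatorname{Var}(a_l)\le\kappa\lambda_l$$
for a fixed $\kappa\ge1$. Bernoulli, binomial and Poisson arrivals have $\kappa=1$. The variance condition is preserved if each packet is kept independently with a fixed probability.

Link $l$ may lose a fraction $p_l\in[p,1]$ of its inelastic packets, where $p\in(0,1)$ is fixed. It also has an elastic flow, which must be offered $x_l$ slots per frame on average.

A class $\mathcal G$ of graphs is *hereditary* if it is closed under taking induced subgraphs. It is *decomposable* if for every $\eta>0$ there is a $K$ such that each $G\in\mathcal G$ has a random set of links $X$ satisfying:

- $\Pr(l\in X)\ge1-\eta$ for every link $l$;
- every component of $G[X]$ has independence number at most $K$.

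For a norm on $\mathbb R^2$, let $\mathcal G_{\|\cdot\|}$ be the class in which links are points and two links interfere when their distance is at most 1. The Euclidean norm gives unit disk graphs, and the maximum norm gives unit square graphs. No bound is placed on the density of the points.

These classes are hereditary, and the shifting method [11] shows that they are decomposable. Take a randomly shifted grid of large squares and delete the links within range of a grid line. Each remaining component lies in one square, so a volume argument bounds its independence number.

## III. Problem Formulation

A scheduler observes the arrivals of a frame and then chooses, possibly at random, the transmissions of that frame. Let $\mu^I_l$ be the expected number of inelastic packets delivered on link $l$, and $\mu^E_l$ the expected number of slots offered to its elastic flow. The traffic is *feasible* if some scheduler achieves
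$$\mu^I_l\ge(1-p_l)\lambda_l,\qquad \mu^E_l\ge x_l\qquad\text{for all }l.$$
These are the constraints of the static optimization problem in [1].

The traffic has *load at most $\rho$* if
$$\big((1-p_l)\lambda_l+x_l\big)_l=\rho T y\quad\text{for some }y\in\Lambda(G).\tag{1}$$
Feasible traffic always has load at most 1.

Let $T_{\mathcal G}(n,\rho,p)$ be the least $T_0$ such that, for every $T\ge T_0$, all traffic of load at most $\rho$ is feasible on every graph in $\mathcal G$ with at most $n$ links. Our goal is to find its growth in $n$. Implied constants may depend on $\mathcal G,\rho,p$ and $\kappa$.

To see why it can grow, place $2m$ links at the vertices of a regular polygon whose diameter slightly exceeds the interference range. Only opposite links can transmit together. Elastic traffic can use two links in every slot. If $m\gg T$, however, an inelastic packet rarely finds a packet at the opposite link, and half of the capacity is lost. We will show that no unit disk network is asymptotically worse.

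## IV. Solution Using Acyclic Decomposition

Let $D$ be a loopless digraph on $\{1,\dots,k\}$, with $k\geq 1$. Opposite arcs are allowed and form a cycle of length two. The *ladder* $D[m]$ is the graph on the pairs $(i,u)$, with rows $1\le i\le m$ and columns $1\le u\le k$, in which:

- each row is independent and each column is a clique;
- for $j>i$ and $u\ne v$, the links $(j,u)$ and $(i,v)$ interfere exactly when $u\to v$.

The polygon above is the ladder of a directed 2-cycle. Ordered cliques of this kind are familiar as gadgets in geometric hardness proofs [12], [13].

A set of columns is *acyclic* if it contains no directed cycle of $D$.

**Fact 1.** An independent set of $D[m]$ with at most one link in each row occupies an acyclic set of columns. Conversely, the links in an acyclic set of columns can be partitioned into at most $m+k$ independent sets, each with at most one link in each row. ◇

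For the first statement, the row index must increase along every arc between occupied columns. For the second, number the columns of the acyclic set by distinct $o(u)\in\{1,\dots,k\}$ that increase along arcs. Then group the links $(i,u)$ by the value of $i-o(u)$.

Let $\chi(D)$ be the *fractional dichromatic number* of $D$ (see [14]). It is the least total weight that can be placed on acyclic sets so that each vertex is covered with weight exactly 1. By linear programming duality, there are $\omega_u\in[0,1]$ with
$$\sum_u\omega_u=\chi(D),\qquad \sum_{u\in A}\omega_u\le1\quad\text{for all acyclic }A.\tag{2}$$

Call $D$ *persistent* in $\mathcal G$ if $D[m]\in\mathcal G$ for every $m$. Define
$$\chi(\mathcal G)=\sup\big(\{1\}\cup\{\chi(D):D\text{ persistent in }\mathcal G\}\big),\qquad \rho^*(\mathcal G)=1/\chi(\mathcal G).$$

The schedule in the polygon example fails because it depends on rare coincidences. The following condition, a weighted form of Talagrand's spread condition [15], excludes such dependence. A random set $J$ with marginals $z_f=\Pr(f\in J)$ is *$C$-spread*, where $C\ge1$, if
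$$\Pr(U\subseteq J)\le\prod_{f\in U}(Cz_f)\qquad\text{for every set }U.$$

Our first lemma says that every schedule can be made spread, at a cost arbitrarily close to the factor $\rho^*$.

**Lemma 1.** Let $\mathcal G$ be hereditary, $K\ge1$ and $0<r<\rho^*(\mathcal G)$. There is a $C$ with the following property. For every $G\in\mathcal G$ with independence number at most $K$ and every $y\in\Lambda(G)$, some $C$-spread random independent set has marginals $ry$. ◇

The second says that a spread schedule can be filled with independent arrivals.

**Lemma 2.** For all $K,C,\kappa\geq 1$ and $\eta\in(0,1)$ there is a $T_0$ such that the following holds for $T\ge T_0$. Let $J$ be a $C$-spread random subset of a finite set, with $|J|\le K$ and marginals $z_f$. Let $b_f$ be independent nonnegative integer variables with mean $Tz_f$ and variance at most $\kappa Tz_f$. Then a randomized rule, given $b$, assigns to each of $T$ slots either the empty set or a possible value of $J$, so that each $f$ is used at most $b_f$ times, and at least $(1-\eta)Tz_f$ times in expectation. ◇

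## V. The Scheduler and Its Performance

### A. Scheduler

Let $\mathcal G$ be hereditary and decomposable, and suppose that (1) holds with $\rho<\rho^*(\mathcal G)$. Fix $r\in(\rho,\rho^*)$ and $\eta\in(0,1)$ such that
$$\beta:=(1-\eta)^2\ge\max\{\rho/r,\,1-p\}.$$
Give the two flows of link $l$ the rates
$$z^I_l=\frac{(1-p_l)\lambda_l}{\beta T},\qquad z^E_l=\frac{x_l}{\beta T}.$$
Then $z^I_l+z^E_l\le ry_l$. In each frame, draw the set $X$ of Section II independently of the arrivals. In every component of $G[X]$, proceed as follows.

1. Take the random set of Lemma 1 for the restriction of $y$. Independently replace each of its links $l$ by the inelastic flow with probability $z^I_l/(ry_l)$, by the elastic flow with probability $z^E_l/(ry_l)$, and by nothing otherwise. This defines the law of a random set of flows $J$.
2. Admit each inelastic packet with probability $(1-p_l)/\beta$. Give each elastic flow an independent Poisson number of tokens with mean $x_l/\beta$.
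3. Schedule the admitted packets and the tokens by Lemma 2. A scheduled token is a slot offered to the elastic flow.

### B. Threshold Results

We state the results here and prove them, together with the lemmas, in the appendices.

**Theorem 1.** Let $\mathcal G$ be hereditary and decomposable, and let $\rho,p\in(0,1)$. Then
$$T_{\mathcal G}(n,\rho,p)=\begin{cases}O(1)&\text{if }\rho<\rho^*(\mathcal G),\\ \Theta(n)&\text{if }\rho>\rho^*(\mathcal G).\end{cases}$$
The lower bound holds already for purely inelastic Poisson traffic. ◇

The theorem identifies the classes in which deadlines cost no capacity. Let the *ring* $R_{k,m}$ consist of $km$ links on a cycle, where two links interfere if they are fewer than $m$ steps apart.

**Corollary 1.** Let $\mathcal G$ be hereditary and decomposable. Then $T_{\mathcal G}(n,\rho,p)=O(1)$ for all $\rho,p\in(0,1)$ if and only if, for each $k\ge2$, some ring $R_{k,m}$ is not in $\mathcal G$. ◇

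Indeed, the map $(i,u)\mapsto i+mu \pmod{km}$ identifies the ladder of the directed $k$-cycle with $R_{k,m}$. That cycle has $\chi=k/(k-1)>1$. Conversely, a persistent digraph with $\chi>1$ contains a directed cycle. Its shortest cycle is induced, and hence persistent.

It remains to evaluate $\rho^*$ for geometric networks.

**Theorem 2.** For every norm on $\mathbb R^2$, $\rho^*(\mathcal G_{\|\cdot\|})\ge1/2$. Equality holds for every strictly convex norm. For unit square graphs $\rho^*=3/4$, and for links on a line $\rho^*=1$. ◇

**Corollary 2.** For unit disk graphs, $T_{\mathcal G}(n,\rho,p)$ is $O(1)$ if $0<\rho<1/2$ and $\Theta(n)$ if $1/2<\rho<1$. ◇

In our model, this gives a test for the feasibility assumption of [1] that uses only mean rates. It also bounds the utility lost to deadlines. For $\rho<1/2$ and $T$ above a constant, every elastic allocation allowed by the deadline-free region $\rho\Lambda(G)$ remains available.

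## VI. Mean Delay Without Deadlines

Suppose now that packets arrive in every slot and are never dropped. Arrivals are i.i.d. over time and independent across links, with means $\nu\in\rho\Lambda(G)$, $\nu\neq0$, and variances at most $\kappa\nu_l$. The system starts empty, and $B(t)$ is the total backlog after slot $t$. In accordance with Little's law, the mean delay of a policy is
$$\limsup_{t\to\infty}\ \frac{\frac1t\sum_{s\le t}E[B(s)]}{\sum_l\nu_l}.$$
Take the infimum over causal policies. Let $W_{\mathcal G}(n,\rho)$ be the supremum of the result over all such arrivals and all graphs in $\mathcal G$ with at most $n$ links.

**Theorem 3.** Let $\mathcal G$ be hereditary and decomposable, and let $\rho\in(0,1)$. Then $W_{\mathcal G}(n,\rho)$ is $O(1)$ if $\rho<\rho^*(\mathcal G)$ and $\Theta(n)$ if $\rho>\rho^*(\mathcal G)$. ◇

Thus size-independent mean delay can be guaranteed in all unit disk networks at every load below 1/2. Above 1/2, no policy can guarantee it, regardless of computational cost.

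## VII. Conclusions

We have determined the load up to which deadlines and mean delay can be kept independent of network size, for hereditary decomposable classes with reliable links and independent arrivals. Ladders are the only obstruction, and in the plane they cost at most a factor of two.

The results are worst-case statements, and we make no claim at $\rho=\rho^*$. The scheduler is centralized and uses the arrival rates. Its deadline comes from Ramsey's theorem and is far too large for direct use. Whether a deadline polynomial in $1/p$ and $1/(1-2\rho)$ suffices for unit disks remains open, as does the critical load in three dimensions.

## Appendix A: Proof of Lemma 1

Write $\chi=\chi(\mathcal G)$. Choose $m\ge\max\{3,K+1\}$ so that $r\chi(1+K/m)<1$, and so that every digraph on at most $K$ vertices with $D[m]\in\mathcal G$ is persistent. This is possible because there are finitely many digraphs on at most $K$ vertices, and $D[m]$ is an induced subgraph of $D[m+1]$.

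Draw i.i.d. random independent sets $I_1,\dots,I_N$ with marginals $y$, where $N$ is chosen below. List the links of $I_i$ as $\ell_{i,1},\ell_{i,2},\dots$. Color each pair $i<j$ by recording $|I_i|$, $|I_j|$ and, for all $u,v$, whether $\ell_{j,u}$ and $\ell_{i,v}$ are equal, adjacent, or neither.

The number of colors is bounded in terms of $K$. By Ramsey's theorem there is an $M=M(K,m)$ such that any $M$ indices contain $m$ indices whose pairs all have one color. Removing such groups repeatedly, we partition all but fewer than $M$ indices into monochromatic groups of size $m$.

*Structure of a group.* Renumber its indices $1,\dots,m$ in order. Its sets have a common size $k\le K$, and we ignore the group if $k=0$. For $u\ne v$, put $u\to v$ if $\ell_{j,u}$ and $\ell_{i,v}$ are adjacent for $j>i$. Call this digraph $D$.

Different columns share no link. Otherwise, for some $u\neq v$, we would have $\ell_{2,u}=\ell_{1,v}=\ell_{3,u}=\ell_{2,v}$, which is impossible.

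Since $m>K$, each column is either a clique of $m$ distinct links or a single repeated link. A repeated link lies in every row, so its column is isolated in $D$. The other columns, if any, induce a ladder $D'[m]$ in $G$, so $D'$ is persistent. Adding isolated vertices does not change $\chi(D')$. Hence $\chi(D)\le\chi$.

*Construction of $J$.* For each group, take an optimal weighting of the acyclic sets of $D$. Split each acyclic set into at most $m+K$ independent sets as in Fact 1, each inheriting its weight. This also works with repeated columns, because they are isolated. For each leftover index $i$ and each $l\in I_i$, add the singleton $\{l\}$ with weight 1.

In the resulting list, each occurrence of a link in a sample is covered with weight exactly 1. The links of each listed set come from distinct samples. The total weight is at most
$$\chi N(1+K/m)+MK,$$
which is at most $N/r$ for some $N$ depending only on $\mathcal G,K,r$.

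Let $J$ be a listed set chosen with probability $r/N$ times its weight, and let $J$ be empty with the remaining probability. Averaging over the samples gives
$$\Pr(l\in J)=\frac rN\,E\big|\{i:l\in I_i\}\big|=ry_l.$$
If $U\subseteq J$, the links of $U$ can be assigned to distinct samples containing them. A union bound and the independence of the samples give
$$\Pr(U\subseteq J)\le N^{|U|}\prod_{l\in U}y_l.$$
Thus $C=N/r$ suffices. ∎

## Appendix B: Proof of Lemma 2

We use the theorem of Pippenger and Spencer [16], in Kahn's form for edges of bounded size [17]. For every $K$ and $\delta>0$ there is a $\gamma>0$ such that the following holds for all large $\Delta$. If a hypergraph has edges of size at most $K$, degrees at most $\Delta$ and pair degrees at most $\gamma\Delta$, then its edges can be partitioned into at most $(1+\delta)\Delta$ matchings. It has the following standard consequence.

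**Fact 2.** For every $K$ and $\delta>0$ there is a $\gamma>0$ with the following property. Give nonnegative weights to the edges of a finite hypergraph with edges of size at most $K$. Suppose the total weight is at most 1 at each vertex and at most $\gamma$ at each pair of vertices. Then some random matching contains each edge with probability at least $1-\delta$ times its weight. ◇

To see this, replace an edge of weight $w$ by $\lfloor\Delta w\rfloor$ copies, made distinct by a private vertex each. Apply the theorem with $K+1$ and large $\Delta$, and choose one of the matchings uniformly.

*Proof of Lemma 2.* Discard the elements with $z_f=0$. Put $\delta=\eta/4$ and
$$\pi(S)=\Pr(J=S),\qquad \xi_f=\frac{b_f}{Tz_f},\qquad \xi^S=\prod_{f\in S}\xi_f.$$

Form a hypergraph whose vertices are the $T$ slots and $b_f$ items for each $f$. An edge of *type* $S$, where $\pi(S)>0$, consists of one slot and one item of each $f\in S$. Give it weight $\pi(S)/\prod_{f\in S}(Tz_f)$. The edges of type $S$ have total weight $T\pi(S)\xi^S$. The weights at a slot and at an item of $f$ are, respectively,
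$$Z_0=\sum_S\pi(S)\xi^S,\qquad Z_f=\frac1{z_f}\sum_{S\ni f}\pi(S)\xi^{S\setminus\{f\}}.$$

*Concentration.* Each of these variables $Z$ is the average of $\xi^{J'}$ over a random set $J'$. Here $J'$ has the law of $J$, or of $J\setminus\{f\}$ given $f\in J$. In both cases $E[Z]=1$ and $\Pr(U\subseteq J')\le C\prod_{g\in U}(Cz_g)$.

We have $E[\xi_g^2]\le1+\kappa/(Tz_g)$. Hence, for $|S|\le K$ and $T\ge C\kappa$,
$$E[\xi^SZ]\le\sum_{U\subseteq S}\Pr(U\subseteq J')\prod_{g\in U}\frac{\kappa}{Tz_g}\le1+\tau,\qquad \tau:=\frac{2^KC^2\kappa}{T}.\tag{3}$$
Averaging (3) over $S$ distributed as $J'$ gives $\operatorname{Var}(Z)\le\tau$.

Let $\Pr_S$ be the law of $b$ with density $\xi^S$. Under it the $b_f$ remain independent, and those with $f\in S$ are size-biased, hence stochastically larger. Couple the two laws monotonically. Since $Z$ is nondecreasing in $b$, (3) gives
$$E_S|Z-1|\le E|Z-1|+\big(E_S[Z]-E[Z]\big)\le\sqrt\tau+\tau.$$
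Also $E_S[\sum_fb_f]\le KT+K\kappa\le2KT$.

Call the type $S$ *good* if $Z_0\le1+\delta$, $Z_f\le1+\delta$ for all $f\in S$, and $\sum_fb_f\le2KT/\delta$. By Markov's inequality, for large $T$,
$$\Pr\nolimits_S(S\text{ is not good})\le\delta+(K+1)\frac{\sqrt\tau+\tau}{\delta}\le2\delta.$$

*Matching.* Keep only the edges of good types. Every vertex now has weight at most $1+\delta$. A slot and an item share weight at most $(1+\delta)/T$. Two slots, or two items of the same $f$, share no edge. If any edge remains, the spread condition bounds the weight shared by items of $f\ne g$ by
$$\frac1{Tz_fz_g}\sum_{S\ni f,g}\pi(S)\xi^{S\setminus\{f,g\}}
\le\frac{C^2}T\sum_{|U|\le K}\prod_{h\in U}\frac{Cb_h}T
\le\frac{C^2}T\Big(1+\frac{2CK}\delta\Big)^K.$$

For large $T$, Fact 2 therefore applies, with edge size $K+1$, to the weights divided by $1+\delta$. A matching is an assignment of the required kind. The expected number of uses of $f$ is at least
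$$\frac{1-\delta}{1+\delta}\sum_{S\ni f}T\pi(S)\Pr\nolimits_S(S\text{ is good})\ge(1-4\delta)Tz_f.$$
All requirements on $T$ involve only $K,C,\kappa,\eta$. ∎

## Appendix C: Proof of Theorem 1

*Constant upper bound.* Consider the scheduler of Section V-A. In each component, the set of flows $J$ has size at most $K$ and marginals $z^I_l,z^E_l$. It is $C$-spread, because links are replaced independently and $J$ never contains both flows of a link. The packet and token counts satisfy the hypotheses of Lemma 2.

Each link lies in $X$ with probability at least $1-\eta$. So, for $T\ge T_0(K,C,\kappa,\eta)$,
$$\mu^I_l\ge(1-\eta)^2Tz^I_l=(1-p_l)\lambda_l,\qquad \mu^E_l\ge(1-\eta)^2Tz^E_l=x_l.$$
None of $K,C,\eta$ depends on $G$ or on the rates.

*Linear lower bound.* Let $\rho>\rho^*$. Choose a persistent $D$ on $k$ vertices with $\rho\chi(D)>1$, and let $m=\lfloor n/k\rfloor$. On $D[m]$, take $x=0$, $p_l=p$ and Poisson arrivals of mean $\lambda=\rho T/((1-p)m)$. The rows are independent sets, so the load is at most $\rho$.

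Give each packet in column $u$ the weight $\omega_u$ of (2). Feasibility requires an expected delivered weight of at least $\rho\chi(D)T$.

Call a packet *alone* if no other link in its row has an arrival. By Fact 1 and (2), the alone packets sent in one slot weigh at most 1. The packets that are not alone have expected total weight at most $\chi(D)m\lambda\cdot k\lambda$. Feasibility thus implies
$$\rho\chi(D)T\le T+\chi(D)km\lambda^2,\qquad\text{that is,}\qquad T\ge\Big(\rho-\frac1{\chi(D)}\Big)\frac{(1-p)^2}{k\rho^2}\,m.$$

*Linear upper bound.* This part holds for every graph. Choose $\eta\in(0,p]$ with $\rho':=\rho(1+\eta)/(1-\eta)<1$. Admit each packet with probability $(1-p_l)/(1-\eta)$. Let $b_l$ be the admitted count and $\bar b_l$ its mean. Then $(1+\eta)\bar b+x\in\rho'T\Lambda(G)$.

By Carathéodory's theorem, this vector is a combination of at most $n+1$ independent sets with total weight $\rho'T$. Round the weights up and add one private slot for each link. This uses at most $\rho'T+2n+1$ slots. It provides link $l$ with $\lceil(1+\eta)\bar b_l\rceil$ inelastic slots and at least $x_l$ elastic slots.

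Use the remaining $R\ge(1-\rho')T-2n-1$ slots to send excess packets one at a time. The excess at link $l$ satisfies $e_l\le(b_l-(1+\eta)\bar b_l)^+$. Therefore
$$E[e_l]\le\bar b_l,\qquad E[e_l^2]\le\kappa\bar b_l,\qquad E[e_l]\le\kappa/(4\eta),$$
where the last bound uses $(s-c)^+\le s^2/(4c)$ for $c>0$.

Admitted packets are lost only if $\sum_je_j>R$. So the expected loss at $l$ is at most
$$\frac1R\,E\Big[e_l\sum_je_j\Big]\le\frac{\kappa\bar b_l}R\Big(1+\frac n{4\eta}\Big).$$
This is at most $\eta\bar b_l$ once $T$ exceeds a constant multiple of $n$. Then $\mu^I_l\ge(1-\eta)\bar b_l=(1-p_l)\lambda_l$. ∎

## Appendix D: Proof of Theorem 2

Let $D$ be persistent, with $k\ge2$ vertices. Realize $D[m]$ by points $P_{i,u}$, with $m$ large. For each row $i$ and each $u\ne v$, choose a supporting vector $f^i_{uv}$. This means that $\langle f^i_{uv},s\rangle\le\|s\|$ for all $s$, with equality at $s=P_{i,v}-P_{i,u}$.

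Write $\angle(s,s')\in(-\pi,\pi]$ for the signed Euclidean angle. By the pigeonhole principle, there are rows $i<j$ with
$$|\angle(f^i_{uv},f^j_{uv})|\le\pi/k\qquad\text{for all }u\ne v.$$
Put $P_u=P_{i,u}$, $Q_u=P_{j,u}$ and $h_u=Q_u-P_u$. If $h_u=0$, then $u$ is isolated in $D$, and we may ignore it.

**Lemma 3.** Let $u_1\to\dots\to u_s\to u_1$ be an induced directed cycle of $D$, with $s\ge2$. Then $P_{u_1}Q_{u_1}P_{u_2}Q_{u_2}\cdots P_{u_s}Q_{u_s}$ is a simple closed polygon. For an arc $u\to v$ of the cycle, put $f=f^i_{uv}$ and $f'=f^j_{uv}$. Then $\langle f,h_u\rangle>0$ and $\langle f',h_v\rangle>0$, and the exterior angles at $Q_u$ and $P_v$ sum to
$$\tau_{uv}=\angle(h_u,f)+\angle(f,f')+\angle(f',h_v).\tag{4}$$
◇

*Proof.* Let $g=P_v-Q_u$. The vectors $h_u,g,h_v$ have norm at most 1. Since rows are independent,
$$\langle f,h_u+g\rangle=\|P_v-P_u\|>1,\qquad\langle f',g+h_v\rangle=\|Q_v-Q_u\|>1.$$
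Hence $\langle f,h_u\rangle$, $\langle f,g\rangle$, $\langle f',g\rangle$ and $\langle f',h_v\rangle$ are all positive. Signed angles of absolute value below $\pi/2$ add without reduction modulo $2\pi$. Thus
$$\angle(h_u,g)+\angle(g,h_v)=\angle(h_u,f)+\angle(f,g)+\angle(g,f')+\angle(f',h_v),$$
and the two middle terms sum to $\angle(f,f')$. This proves (4), and it shows that consecutive sides do not overlap.

The vertices of the polygon induce a cycle of length $2s\ge4$ in the interference graph. Suppose that two nonconsecutive sides $AB$ and $A'B'$ meet at a point $Y$, and let $A$ be an endpoint nearest to $Y$ among the four. Then
$$\|A-A'\|\le\|B'-Y\|+\|Y-A'\|=\|B'-A'\|\le1,$$
and likewise $\|A-B'\|\le1$. This gives a triangle in the induced cycle, a contradiction. ∎

The exterior angles of a simple polygon sum to $\pm2\pi$. Consequently,
$$\text{there are no real numbers }\theta_u\text{ with }\tau_{uv}=\theta_v-\theta_u\text{ on every arc of the cycle.}\tag{5}$$
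On the other hand, if $\theta_u$ is an argument of $h_u$, then $\tau_{uv}\equiv\theta_v-\theta_u\pmod{2\pi}$.

*Arbitrary norms.* The at most $k$ lines spanned by the $h_u$ leave an angular gap of at least $\pi/k$. Split the vertices into two classes according to the side of the gap's bisecting line on which $h_u$ lies. Within a class, the arguments can be chosen so that $|\theta_v-\theta_u|\le\pi-\pi/k$.

Suppose a class contains a directed cycle, and take a shortest one, which is induced. By (4), $|\tau_{uv}|<\pi+\pi/k$. So $\tau_{uv}$ and $\theta_v-\theta_u$ differ by less than $2\pi$ and must be equal. This contradicts (5). Both classes are therefore acyclic, so $\chi(D)\le2$ and $\rho^*\ge1/2$.

*Strictly convex norms.* Take pairwise nonparallel unit vectors $s_1,\dots,s_m$. Strict convexity gives $\|s_a\pm s_b\|<2$ for $a\ne b$. For small $\epsilon>0$, the points $\pm(1+\epsilon)s_a/2$ therefore realize $R_{2,m}$. The directed 2-cycle is persistent, and $\rho^*=1/2$.

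*Unit squares.* Choose the supporting vectors among the four signed coordinate vectors, and choose the two rows so that $f^i_{uv}=f^j_{uv}$ throughout. For each arc of an induced cycle, $h_u$ and $h_v$ then lie in a common open coordinate half-plane, and $|\tau_{uv}|<\pi$.

Delete the vertices whose $h_u$ has argument in $[\pi,3\pi/2)$, and take the other arguments in $[-\pi/2,\pi)$. Within this range, the four half-planes correspond to
$$(-\pi/2,\pi/2),\qquad(0,\pi),\qquad(\pi/2,\pi),\qquad[-\pi/2,0).$$
On a remaining induced cycle we would thus have $|\theta_v-\theta_u|<\pi$, and hence $\tau_{uv}=\theta_v-\theta_u$. By (5), the remaining vertices form an acyclic set. Rotating through right angles gives four acyclic sets that cover each vertex three times. So $\chi(D)\le4/3$.

For the converse, let $m\geq2$ and place $4m$ equally spaced points, including the corners, on the curve $|x|+|y|=m/(m-1)$. Two points $s$ steps apart on equal or adjacent sides are at maximum-norm distance $s/(m-1)$. Points on opposite sides are at least $m$ steps apart and at distance at least $m/(m-1)$. This realizes $R_{4,m}$. The directed 4-cycle is persistent, so $\rho^*=3/4$.

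*The line.* No simple closed polygon lies in a line. By Lemma 3, every persistent digraph is acyclic, so $\rho^*=1$. ∎

## Appendix E: Proof of Theorem 3

*Upper bounds.* Apply decomposability with $\eta=1/4$. Any neighbor of a link $l$ lies in $X$ together with $l$ with probability at least $1/2$. Hence an independent set inside the closed neighborhood $N[l]$ has size at most $\sigma:=2K$. For a vector $s$, write $s_{N[l]}=\sum_{j\in N[l]}s_j$.

Choose a positive integer $q$ so that $\rho'=\rho(1+1/q)$ is below 1, and also below $\rho^*$ if $\rho<\rho^*$. Put
$$p=\frac1{2\sigma q},\qquad R=\Big\lceil\frac{T_{\mathcal G}(n,\rho',p)}q\Big\rceil,\qquad T=qR.$$

Operate in periods of $R+T$ slots. In the last $T$ slots, treat the arrivals of the previous period as inelastic traffic with loss tolerance $p$. Their mean is $\lambda=(R+T)\nu\in\rho'T\Lambda(G)$, so this traffic is feasible. The $A_l$ unserved packets then join an overflow queue. We have
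$$E[A_{N[l]}]\le p\sigma T=R/2,\qquad E[A_lA_{N[l]}]\le\lambda_l(\kappa+\sigma T).$$

In each of the first $R$ slots, serve a maximal independent set of nonempty overflow queues. Let $Q_l$ be the overflow backlog at the start of the period, and $Y_l$ the number of overflow departures. Either $Y_l=Q_l$ or $Y_{N[l]}\ge R$. Therefore $Q_lY_{N[l]}\ge R(Q_l-Y_l)$. Also $Y_{N[l]}\le\sigma R$.

We use the Lyapunov function $V=\sum_lQ_lQ_{N[l]}$, which is standard for maximal scheduling (cf. [6]). Since $A$ is independent of $Q$, the drift over one period satisfies
$$\begin{aligned}E[\Delta V]&\le\sum_lE\big[2Q_l(A_{N[l]}-Y_{N[l]})+A_lA_{N[l]}+Y_lY_{N[l]}\big]\\
&\le-R\sum_lE[Q_l]+(2+\sigma)R\sum_lE[Y_l]+(\kappa+\sigma T)\sum_l\lambda_l.\end{aligned}$$
Sum over periods, using $V\ge0$ and the fact that cumulative departures do not exceed cumulative arrivals. The average of $\sum_lE[Q_l]$ is then at most $(2+\sigma+\kappa+\sigma q)\sum_l\lambda_l$.

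All other waiting packets arrived in the current or the previous period. So the mean delay is at most $(R+T)(4+\sigma+\kappa+\sigma q)$. The upper bounds of Appendix C now give $O(1)$ for $\rho<\rho^*$, and $O(n)$ for every $\rho<1$.

*Lower bound.* Take $D$, $k$, $m$ and the packet weights as in Appendix C. Let the arrivals be Poisson with rate $\rho/m$ per link and slot. Consider a causal policy whose limit superior $\bar B$ of time-averaged expected backlog is finite.

Mark a packet if, when it arrives, another link in its row holds an old or a newly arrived packet. By causality, the expected number of packets marked in slot $t$ is at most
$$\frac{k\rho}m\big(E[B(t-1)]+k\rho\big).$$

Whenever two or more packets of one row are sent together, a latest arrival among them is marked. So the number of packets sent in this way is at most $k$ times the number of marked packets. By Fact 1 and (2), the other packets sent in a slot weigh at most 1 in total.

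Weight arrives at rate $\rho\chi(D)$, and each packet weighs at most 1. Hence
$$\rho\chi(D)\,t\le E[B(t)]+t+\frac{k^2\rho}m\sum_{s=0}^{t-1}\big(E[B(s)]+k\rho\big).$$
Since $\bar B<\infty$, we have $E[B(t)]/t\to0$ along a subsequence. Dividing by $t$, we find that the mean delay satisfies
$$\frac{\bar B}{k\rho}\ge\frac{\rho\chi(D)-1}{k^3\rho^2}\,m-1=\Omega(n).\qquad∎$$
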